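\documentclass{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Res}{\operatorname{Res}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\MP}{\mathsf{m}}
\newcommand{\sB}{\mathsf{B}}
\title{History PCA in High Dimensions: A Marchenko--Pastur Law\\ and a BBP Transition for Incremental SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
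History PCA, a form of the truncated incremental SVD, summarizes a $d$-dimensional stream by $r$ eigenpairs and discards the rest after every block. We determine its high-dimensional behavior on Gaussian data with finitely many spikes, when updates are solved exactly, $r/d\to\gamma\in(0,1)$, there are $td$ samples, and all blocks after the first have size $o(d)$. The stored spectrum converges to a deterministic law that replaces the Marchenko--Pastur law and does not depend on the sizes of those blocks. If the first block has at least $2r$ samples, we also obtain the analogue of the Baik--Ben Arous--P\'ech\'e (BBP) transition: an exact criterion for an outlier, its location, and the limiting eigenvector overlaps. For one spike of strength $\theta$, and without that condition on the first block, we find closed forms in two limits. As $\theta\to0$, recovery starts at $t\sim1/(\gamma\theta^2)$, against $1/\theta^2$ for batch PCA, and a fixed squared overlap above $\gamma$ requires $t$ exponential in $1/\theta$. As $t\to\infty$, the squared error is $1+(1-\gamma)/(\theta^2-1)$ times that of batch PCA if $\theta>1$, and the ratio diverges if $\theta\le1$.
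\end{abstract}

\section{Introduction}

Principal component analysis (PCA) has an exact theory when the number of samples is comparable to the dimension $d$. The Marchenko--Pastur law describes the eigenvalues produced by noise \cite{MP}. The BBP transition tells when a signal separates from them, and how accurate the resulting eigenvector is \cite{BBP,Paul}.

This theory concerns the full sample covariance matrix, which a streaming algorithm does not store. Yang, Hsieh and Wang \cite{YHW} proposed History PCA, which keeps a low-rank summary of the past, adds each new block to it, and truncates again. It has no step size. In their experiments it beat tuned versions of Oja's algorithm and was insensitive to the block size. Their theorem, however, treats only rank one with a single inner iteration, where the method reduces to Oja's algorithm. It leaves open the question behind the method: how much of the information in the past does a rank-$r$ history preserve?

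We answer this question for the Gaussian spiked model, with exact updates, blocks of size $o(d)$ after the first, and $r/d\to\gamma\in(0,1)$. The stored matrix is the result of an unbounded number of dependent nonlinear truncations, so the usual random matrix results do not apply to it. Our starting point is that the discarded eigenvalues are predictable: they lie at a root of an equation involving the stored spectrum. This leads to a closed evolution equation for the spectrum (Theorem~\ref{thm:bulk}). When the first block has at least $2r$ samples, a second equation gives the limits of the top eigenvalues and of the principal angles (Theorems~\ref{thm:spike} and~\ref{thm:k}).

For one spike of strength $\theta$, these equations give explicit answers, which also cover the algorithm that reads one sample at a time from the start. On long streams with $\theta>1$, truncation multiplies the squared error by $1+(1-\gamma)/(\theta^2-1)$ (Theorem~\ref{thm:long}). For weak spikes it is far more costly. The recovery threshold grows by the factor $d/r$, and the squared overlap then stalls near $r/d$ for exponentially many samples (Theorem~\ref{thm:weak}).

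Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:laws} states the limit laws, and Section~\ref{sec:compare} compares them with non-streaming PCA. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

\subsection{Non-streaming PCA}

The limiting spectrum of a sample covariance matrix, including the effect of adding it to a fixed matrix, is due to Marchenko and Pastur \cite{MP}. Outliers and their eigenvectors were described in \cite{BBP,Paul}, and we use the resolvent approach to them developed in \cite{BGN}. Our control of the spectral edge adapts the barrier method of Batson, Spielman and Srivastava \cite{BSS}, which was applied to sample covariance matrices in \cite{SV,CT}. Following Stieltjes transforms along characteristics is a standard technique; see \cite{Biane}.

\subsection{Streaming PCA}

The truncated update predates \cite{YHW} under the names incremental SVD and incremental PCA \cite{LL,Brand,ACLS}. It can get stuck on some discrete distributions \cite{ACS}, and it fails on adversarial streams, where Frequent Directions has guarantees \cite{GLPW}. Nevertheless it is often the more accurate of the two in experiments \cite{DGP}. Henriksen and Ward \cite{HW} observed that History PCA falls behind an adaptive version of Oja's algorithm as the noise grows.

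The closest earlier analysis is that of Eftekhari, Hauser and Grammenos \cite{EHG}. For Gaussian data and blocks larger than the rank, they bound the reconstruction error of the same recursion. Their bound exceeds the offline error by a power of the number of blocks, and it does not give a limiting spectrum, threshold or overlap.

Oja's algorithm is much better understood. There are near-optimal finite-sample bounds \cite{Jain}, also without knowledge of the eigengap \cite{PRS}. Exact high-dimensional limits are known at fixed rank from an informative start \cite{WEL}, and Dey \cite{Dey} found a phase transition at order $d\log d$ samples from a random start. In those limits a few scalars describe the state. Here the state consists of two measures, and we know of no earlier limit law for it.

We borrow two further ideas. Comparing frequent with infrequent truncation comes from particle systems with selection \cite{DFPS}. Our uniqueness proof uses the scale of analytic norms from the abstract Cauchy--Kowalevski theorem \cite{Nir}.

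\section{Problem Setting and Background}\label{sec:setting}

The samples $\bx_1,\bx_2,\ldots$ are i.i.d.\ $N(0,\Sigma)$, where
\[
\Sigma=I+V\Theta V^\top,\qquad \Theta=\diag(\theta_1,\ldots,\theta_k),
\]
$V\in\R^{d\times k}$ has orthonormal columns, and $k$ and the $\theta_i>0$ are fixed. When $k=1$ we write $\bv$ and $\theta$. The samples arrive in blocks $X_j\in\R^{B_j\times d}$ of deterministic sizes. For a positive semidefinite (PSD) matrix $H$, let $[H]_r$ keep its $r$ largest eigenvalues and set the others to zero. Ties are broken uniformly at random.

\begin{algorithm}[h]
\caption{History PCA with history rank $r$ and exact updates}\label{alg}
\begin{algorithmic}
\STATE Input: blocks $X_1,X_2,\ldots$ and a rank $r\ge k$. Set $S_0=0$.
\FOR{$j=1,2,\ldots$}
\STATE $S_j\gets[\,S_{j-1}+\frac1dX_j^\top X_j\,]_r$, stored in factored form
\ENDFOR
\STATE Output: the top $k$ eigenvectors of the current $S_j$.
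\end{algorithmic}
\end{algorithm}

For equal blocks this is, up to scaling, Algorithm~2 of \cite{YHW} with rank $r$ and converged inner loops. We omit the identity matrix that they add to the first block. Throughout the paper,
\begin{equation}\label{eq:regime}
d\to\infty,\qquad r/d\to\gamma\in(0,1),\qquad B_1/d\to t_0\in[0,\infty),\qquad \sup_{j\ge2}B_j=o(d).
\end{equation}
Put $\gb=1-\gamma$ and $\bar t=\max(t_0,\gamma)$. Let $S(t)$ be the state after the last block completed within $td$ samples. Let $\hat\mu_t$ be the empirical distribution of its $d$ eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $k=1$, let $\hat q(t)$ be the squared inner product of $\bv$ with its top eigenvector. Limits of random quantities are in probability. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$, all other parameters being fixed.

The Stieltjes transform of a measure $\mu$ is $\int\mu(ds)/(z-s)$. Without truncation, $\hat\mu_t$ would converge to the Marchenko--Pastur law $\MP_t$, whose transform satisfies $z=1/g+t/(1-g)$. The spectral measure of $\bv$ would converge to the law $\MP_t^\theta$ whose transform $b$ satisfies
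\begin{equation}\label{eq:batchb}
1/b=z-(1+\theta)\,t/(1-g).
\end{equation}
The squared overlap would converge to \cite{Paul}
\begin{equation}\label{eq:batchq}
q_{\rm batch}(t)=\frac{\bigl(1-1/(\theta^2t)\bigr)_+}{1+1/(\theta t)} .
\end{equation}
More generally, suppose that $\beta d$ samples are added to an independent bounded matrix with limiting spectrum $\mu$. The new spectrum then converges to a law $\mu\boxplus\MP_\beta$ that depends only on $\mu$ and $\beta$ \cite{MP}.

\section{Limit Laws}\label{sec:laws}

\subsection{The stored spectrum}

Let $\mathcal T\mu$ be obtained from $\mu$ by moving its lowest $\gb$ of mass to zero, and put $\mathcal A_\beta\mu=\mathcal T(\mu\boxplus\MP_\beta)$.

\begin{theorem}\label{thm:bulk}
Assume \eqref{eq:regime}, with any $t_0\ge0$. For every $t>\bar t$, the measure $\hat\mu_t$ converges weakly to
\[
\mu_t=\lim_{m\to\infty}\bigl(\mathcal A_{(t-\bar t)/m}\bigr)^m\mu_{\bar t},\qquad \mu_{\bar t}=\mathcal T\MP_{\bar t}.
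\]
This limit exists and depends only on $\gamma,t_0,t$. Let $g_t$ be its Stieltjes transform and $h_t=1-g_t$. There is a nondecreasing function $\delta_t\in[0,\gb]$ such that, for nonreal $z$ and in time-integrated form,
\begin{equation}\label{eq:g}
\partial_tg_t=-\frac{g_t'}{h_t}-p_t,\qquad p_t(z)=\frac1{z-\delta_t}-\frac1z .
\end{equation}
\end{theorem}

Primes denote derivatives in $z$. Without $p_t$, equation \eqref{eq:g} is solved by the Marchenko--Pastur law. The new term is a sink, which moves one eigenvalue per sample from $\delta_t$ to zero. The theorem confirms, in this regime, the insensitivity to block size reported in \cite{YHW}.

\subsection{The top eigenvector (rank $1$)}

Let $\nu_t$ denote the limiting spectral measure of $\bv$, with transform $b_t$. Its equation is
\begin{equation}\label{eq:b}
\partial_tb_t=\frac{\theta b_t^2-b_t'}{h_t}-\kappa_tp_t,\qquad
\kappa_t=\frac{\theta b_t(\delta_t)^2-b_t'(\delta_t)}{h_t'(\delta_t)},\qquad h_t(\delta_t)=0 .
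\end{equation}
A \emph{separated solution} is a weakly continuous family of probability measures $(\mu_t,\nu_t)$ solving \eqref{eq:g} and \eqref{eq:b}, with $\mu_t(\{0\})=\gb$ and the following support property. On each bounded time interval, both measures live on $\{0\}\cup[a,K]$ for some $\gb<a<K<\infty$. The function $h_t$ then increases on $(0,a)$, tends to $-\infty$ at $0$, and is positive on $[\gb,a)$. Its only zero there is $\delta_t$, so the system is closed. Also $\kappa_t>0$.

Suppose $t_0\ge2\gamma$, and define $a_0$ by $\MP_{t_0}((a_0,\infty))=\gamma$. The initial data $(\mu_{t_0},\nu_{t_0})$ are obtained from $(\MP_{t_0},\MP_{t_0}^\theta)$ by moving all mass below $a_0$ to zero.

\begin{theorem}\label{thm:spike}
Assume \eqref{eq:regime} with $k=1$ and $t_0\ge2\gamma$. There is exactly one separated solution with these initial data. Fix $t>t_0$ and let $E_t=\max\operatorname{supp}\mu_t$. The function $F_t=1/b_t$ is analytic and increasing on $(E_t,\infty)$. Define $\xi_\theta(t)$ and $q_\theta(t)$ as follows.
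\begin{itemize}
\item If $F_t(E_t+)\ge0$, put $\xi_\theta(t)=E_t$ and $q_\theta(t)=0$.
\item If $F_t(E_t+)<0$, let $\xi_\theta(t)$ be the zero of $F_t$ in $(E_t,\infty)$, and put $q_\theta(t)=1/F_t'(\xi_\theta(t))>0$.
\end{itemize}
Then $\lambda_1(S(t))\to\xi_\theta(t)$, $\ \lambda_2(S(t))\to E_t$, and $\hat q(t)\to q_\theta(t)$.
\end{theorem}

\subsection{Extending to $k$ spikes}

Although the truncation is nonlinear, the spikes do not interact in the limit.

\begin{theorem}\label{thm:k}
Assume \eqref{eq:regime} with $t>t_0\ge2\gamma$. The top $k$ eigenvalues of $S(t)$ converge to the numbers $\xi_{\theta_i}(t)$ in decreasing order, and $\lambda_{k+1}(S(t))\to E_t$. If $\Pi$ projects onto the top $k$ eigenvectors, then
\[
V^\top\Pi V\to\diag\bigl(q_{\theta_1}(t),\ldots,q_{\theta_k}(t)\bigr).
\]
In particular, the sine of the largest principal angle converges to $(1-\min_iq_{\theta_i}(t))^{1/2}$.
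\end{theorem}

\subsection{Theoretical Analysis}

The proofs rest on three lemmas. For a block $X$ write $U=X^\top/\sqrt d$. For a PSD matrix $S$ of rank $r$, let $h_S(z)=1-\frac1d\tr(z-S)^{-1}$, and let $\delta(S)$ be its unique zero in $(0,\lambda_r(S))$. Note that $\delta(S)<1-r/d$. The first lemma locates the discarded eigenvalues.

\begin{lemma}\label{lem:discard}
For every $\varepsilon\in(0,1)$ there is $\beta_0>0$ such that the following holds for large $d$. Let $U$ consist of $B\le\beta_0d$ samples independent of $S$, and let $\tilde S=[S+UU^\top]_r$. Then $\delta(\tilde S)\ge\delta(S)$. With probability at least $1-d^{-7}$, the $B$ discarded eigenvalues lie in $[\delta(S)-\varepsilon,\ \delta(\tilde S)+\varepsilon]$.
\end{lemma}

We will need to restart the algorithm at a time $t_1$ from a PSD matrix $S^\circ$ of rank $r$ that is independent of the later samples. Call this a \emph{regular start} if three conditions hold:
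\begin{itemize}
\item the nonzero eigenvalues of $S^\circ$ lie w.h.p.\ in $[a-o(1),K]$, for constants $K>a>\gb$;
\item its eigenvalue distribution has a deterministic limit $\mu_{t_1}$;
\item its matrix spectral measure $V^\top\mathbf 1(S^\circ\in\cdot)V$ has a deterministic diagonal limit $\diag(\nu^{(i)}_{t_1})$.
\end{itemize}

\begin{lemma}\label{lem:flow}
A separated solution is determined by its initial data. From a regular start, $\hat\mu_t\to\mu_t$ and $V^\top\mathbf 1(S(t)\in\cdot)V\to\diag(\nu_t^{(i)})$, locally uniformly in $t\ge t_1$. Here $(\mu_t,\nu_t^{(i)})$ is a separated solution with $\theta=\theta_i$.
\end{lemma}

Weak convergence does not identify individual eigenvectors. For that we use the characteristics
\begin{equation}\label{eq:char}
\dot z=\frac1\eta,\qquad \dot\eta=p_t(z),\qquad \dot f=-\frac\theta\eta+\kappa_tp_t(z)f^2,
\qquad (z,\eta,f)_{t_1}=\bigl(x,h_{t_1}(x),F_{t_1}(x)\bigr).
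\end{equation}
Write $S^\perp$ for the compression of $S$ to the orthogonal complement of the columns of $V$.

\begin{lemma}\label{lem:edge}
Take a regular start and a number $x_0$ with $\|(S^\circ)^\perp\|\le x_0+o_P(1)$ and $h_{t_1}(x_0+)>0$. Suppose $\partial_xz_t$ has a zero in $(x_0,\infty)$. Then it has a largest zero $x_*$, and $E_t=z_t(x_*)$. The conclusions of Theorems~\ref{thm:spike} and~\ref{thm:k} about time $t$ hold for this start. Moreover, $q_\theta(t)>0$ if and only if $f_t(x_*)<0$. In that case $q_\theta(t)=\partial_xz_t/\partial_xf_t$, evaluated at the zero of $f_t$ in $(x_*,\infty)$.
\end{lemma}

\section{Comparison with Non-streaming PCA}\label{sec:compare}

In this section $k=1$ and $t_0\ge0$ is arbitrary. In particular, every block may consist of a single sample.

\subsection{Weak spikes}

\begin{theorem}\label{thm:weak}
Assume \eqref{eq:regime}. For every $\varepsilon>0$ there is $\theta_0=\theta_0(\varepsilon,\gamma,t_0)>0$ such that, for each $\theta<\theta_0$ and each $t>t_0$, w.h.p.
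\begin{equation}\label{eq:weak}
\left|\,\hat q(t)-\left(\frac{\gamma\,t^{2\theta}}{1-\gamma+\gamma\,t^{2\theta}}-\frac1{\theta^2t}\right)_+\right|\le\varepsilon .
\end{equation}
If in addition $\varepsilon\le\gamma\theta^2t\le1-\varepsilon$, then $\hat q(t)\to0$.
\end{theorem}

On the scale $t=\tau/\theta^2$, the learning curve is $(\gamma-1/\tau)_+$, while \eqref{eq:batchq} gives $(1-1/\tau)_+$. The first curve is also what \eqref{eq:batchq} gives after projecting the data onto a fixed random $r$-dimensional subspace. On this scale, therefore, selecting the history by its top eigenvalues is no better than selecting it at random. Adaptation appears much later: a squared overlap $q\in(\gamma,1)$ is reached at
\[
\log t=\frac{1+o(1)}{2\theta}\,\log\frac{q(1-\gamma)}{\gamma(1-q)} .
\]

\subsection{Long streams}

\begin{theorem}\label{thm:long}
Assume \eqref{eq:regime} and fix $\theta>0$. Put
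\[
e(t)=\frac{1+\theta}{\theta^2t}\left(1+\frac{1-\gamma}{\theta^2-1}\right)\ \text{ if }\theta>1,
\qquad e(t)=\frac{(1-\gamma)\log t}{2t}\ \text{ if }\theta=1 .
\]
If $\theta\ge1$, then for every $\varepsilon>0$ and each sufficiently large $t$, w.h.p.\ $|1-\hat q(t)-e(t)|\le\varepsilon e(t)$. If $\theta<1$, there are $c,C>0$ such that, for each sufficiently large $t$, w.h.p.
\[
c\le t^{2\theta/(1+\theta)}\bigl(1-\hat q(t)\bigr)\le C .
\]
\end{theorem}

By \eqref{eq:batchq}, batch PCA has error asymptotic to $(1+\theta)/(\theta^2t)$. The noise levels simulated in \cite{YHW} correspond to $\theta=100$, $4$ and $1.5625$. All three lie on the favorable side of $\theta=1$. At these strengths the limiting ratio to the batch error is below $1.001$, $1.07$ and $1.7$, respectively, for every $\gamma\in(0,1)$.

\section{Conclusions}

For Gaussian spiked data, History PCA with exact updates and a rank proportional to the dimension has its own Marchenko--Pastur law and, after a first block of at least $2r$ samples, its own BBP criterion. The equations show that the history is nearly lossless for strong spikes on long streams, and very lossy for weak spikes.

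Two points remain open in this setting. We have not proved that the overlap has a unique limit at fixed $(\theta,t)$ when $t_0<2\gamma$. We have also not proved that $F_t(E_t+)$ changes sign only once in $t$, although Theorem~\ref{thm:weak} locates the transition sharply as $\theta\to0$. Non-white noise and a bounded number of inner iterations are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:discard}}

We first record facts used throughout. The Hanson--Wright inequality and a net of the sphere \cite{Ver} give the following. If $H$ is real or complex symmetric and independent of a block $U$ of $B\le d$ samples, then with probability at least $1-d^{-10}$,
\begin{equation}\label{eq:hw}
\Bigl\|U^\top HU-\frac{\tr H}{d}I\Bigr\|\le C\|H\|\sqrt{(B+\log d)/d}.
\end{equation}
By a grid argument, this holds with probability $1-d^{-8}$ uniformly over a bounded Lipschitz family of matrices $H$ indexed by a compact interval.

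The sum of $\bx\bx^\top/d$ over $td$ samples has norm at most $\|\Sigma\|(1+\sqrt t)^2+o_P(1)$. Its compression to $V^\perp$ has norm at most $(1+\sqrt t)^2+o_P(1)$ \cite{Ver}. Truncation lowers a matrix in the PSD order, so all states are w.h.p.\ bounded on bounded time intervals. Each $\lambda_i(S_j)$ is nondecreasing in $j$. Finally, with $R(z)=(z-S)^{-1}$, Woodbury's identity reads
\begin{equation}\label{eq:wood}
(z-S-UU^\top)^{-1}=R+RU(I-U^\top RU)^{-1}U^\top R .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:discard}]
On $(0,\lambda_r(S))$ we have
\[
h_S(z)=1-\frac{1-r/d}{z}+\frac1d\sum_{i\le r}\frac1{\lambda_i-z}.
\]
This decreases in each $\lambda_i$, so $\delta(\tilde S)\ge\delta(S)$. Also $h_S'\ge\gb/5$ at points $z\le2$ of this interval. Let $n_-$ count negative eigenvalues. The two Schur complements of $\bigl(\begin{smallmatrix}z-S&U\\U^\top&I\end{smallmatrix}\bigr)$ show that
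\begin{equation}\label{eq:inertia}
\#\{i:\lambda_i(S+UU^\top)>z\}=r+n_-\bigl(I-U^\top R(z)U\bigr),\qquad 0<z<\lambda_r(S).
\end{equation}

For $z\in[\varepsilon/2,2]$, let $S^{[z]}$ be $S$ with its nonzero eigenvalues raised to at least $z+\varepsilon/2$. Its resolvent at $z$ has norm at most $2/\varepsilon$ and is Lipschitz in $z$. By \eqref{eq:hw}, for small $\beta_0$ we may assume that, for all these $z$,
\[
\bigl\|I-U^\top(z-S^{[z]})^{-1}U-h_{S^{[z]}}(z)I\bigr\|<\gb\varepsilon/10 .
\]

The lower bound is trivial if $\delta(S)\le\varepsilon$. Otherwise take $z=\delta(S)-\varepsilon/2$. Then $S^{[z]}=S$ and $h_S(z)\le-\gb\varepsilon/10$, so \eqref{eq:inertia} gives $r+B$ eigenvalues above $z$.

The upper bound is trivial if $\lambda_r(\tilde S)\le\delta(\tilde S)+\varepsilon$. Otherwise take $z=\delta(\tilde S)+\varepsilon/2$. Then $\lambda_i(S^{[z]})\le\lambda_i(\tilde S)$ for all $i$, so $h_{S^{[z]}}(z)\ge h_{\tilde S}(z)\ge\gb\varepsilon/10$. By \eqref{eq:inertia}, $S^{[z]}+UU^\top$ has only $r$ eigenvalues above $z$. Since $S\preceq S^{[z]}$, the claim follows.
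\end{proof}

\section{Proof of Theorem~\ref{thm:bulk}}

Write $\mu[S]$ for the eigenvalue distribution of $S$. Let $W_1$ be the Wasserstein distance, which is the $L^1$ distance between quantile functions. The map $\mathcal T$ does not increase $W_1$. Neither does $\boxplus\,\MP_\beta$: apply Lidskii's inequality $\sum_i|\lambda_i(H+Y)-\lambda_i(\tilde H+Y)|\le\tr|H-\tilde H|$ to ordered diagonal matrices $H,\tilde H$, and let $d\to\infty$. So $\mathcal A_\beta$ does not increase $W_1$.

Fix $\varepsilon$, and take $m$ so large that $\beta=(t-\bar t)/m<\beta_0$. Let $S^0$ be the first state of rank $r$, so that $\mu[S^0]\to\mu_{\bar t}$. For $l\ge1$ put $S^l=S(\bar t+l\beta)$. Let $U$ collect the samples between $S^l$ and $S^{l+1}$, and put $Y=[S^l+UU^\top]_r$.

Since $S^{l+1}\preceq S^l+UU^\top$ has rank $r$, we have $\lambda_i(S^{l+1})\le\lambda_i(Y)$ for all $i$. Therefore
\[
W_1(\mu[S^{l+1}],\mu[Y])=\tfrac1d(\tr Y-\tr S^{l+1}).
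\]
The difference of traces is the total discarded by the algorithm in this period, minus the total discarded in forming $Y$. Both totals have $(\beta+o(1))d$ terms. Apply Lemma~\ref{lem:discard} to every actual block and also to $U$. We obtain, w.h.p.,
\[
W_1(\mu[S^{l+1}],\mu[Y])\le\beta\bigl(\delta(S^{l+1})-\delta(S^l)+2\varepsilon\bigr)+o(1).
\]
By \cite{MP}, applied conditionally on $S^l$ and along convergent subsequences, $W_1(\mu[Y],\mathcal A_\beta\mu[S^l])\to0$. The spikes have finite rank and do not affect this. On summing over $l$, the terms in $\delta$ telescope:
\[
W_1(\hat\mu_t,\mathcal A_\beta^m\mu_{\bar t})\le\beta+2\varepsilon t+o_P(1).
\]
Hence the deterministic measures $\mathcal A_\beta^m\mu_{\bar t}$ form a Cauchy sequence in $m$, and $\hat\mu_t$ converges to their limit.

Now fix a nonreal $z$, and let $\hat g_j$ be the transform of $\mu[S_j]$. The spectra are bounded, so $|\Im\hat g_j(z)|$ is bounded below. By \eqref{eq:wood} and \eqref{eq:hw},
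\[
\hat g_j-\hat g_{j-1}=\frac{B_j}{d}\Bigl(\frac{-\hat g_{j-1}'}{1-\hat g_{j-1}}+o(1)\Bigr)-\frac1d\sum_{\lambda\text{ discarded}}\Bigl(\frac1{z-\lambda}-\frac1z\Bigr).
\]
After $S^0$ we have $\sum_j\frac{B_j}{d}(\delta(S_j)-\delta(S_{j-1}))=o(1)$. So Lemma~\ref{lem:discard} lets us replace each $\lambda$ by $\delta(S_{j-1})$, with total error $o_P(1)$. The bounded monotone functions $\delta(S(t))$ lie in a compact subset of $L^1_{\rm loc}$, and every subsequential limit satisfies \eqref{eq:g}. The coefficient of $z^{-2}$ in \eqref{eq:g} gives $\frac{d}{dt}\int s\,\mu_t(ds)=1-\delta_t$, so this limit is deterministic. \qed

\section{Proof of Lemma~\ref{lem:flow}}

Fix a bounded time interval, and enlarge $K$ to bound all spectra on it. We work with the transform $\sB_t$ of a PSD matrix-valued measure of total mass $I_k$. For $k=1$ this is $b_t$.

\paragraph{Contour form.}
For $\rho\in[0,2]$, put $c_\rho=a-(1+\rho)(a-\gb)/4$. Let $\Gamma_\rho$ be the positively oriented boundary of
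\[
\{c_\rho\le\Re w\le K+2+\rho,\ |\Im w|\le2+\rho\}.
\]
On its left side $\Re g\le\gb/c_2<1$, and on the other sides $|g|\le1/2$. So $|h|$ is bounded below on all these contours. Define
\[
\mathcal P_\rho\Phi(z)=\frac1{2\pi i}\oint_{\Gamma_\rho}\Bigl(\frac1{z-w}-\frac1z\Bigr)\Phi(w)\,dw .
\]
Let $\Phi$ be $-g'/h$ or $(\sB\Theta\sB-\sB')/h$. Outside $\Gamma_0$, its only singularities are at most simple poles at $0$ and $\delta$, and it is $O(w^{-2})$ at infinity. The kernel vanishes at $w=0$. Taking residues outside the contour gives
\[
\mathcal P_\rho\Phi(z)=
\begin{cases}\Phi(z)-p(z)\Res_\delta\Phi,& z\text{ outside }\Gamma_\rho,\\ -p(z)\Res_\delta\Phi,& z\text{ inside }\Gamma_\rho.\end{cases}
\]
For diagonal $\sB$, equations \eqref{eq:g} and \eqref{eq:b} are therefore equivalent to
\begin{equation}\label{eq:contour}
\partial_tg=\mathcal P_0\bigl[-g'/h\bigr],\qquad \partial_t\sB=\mathcal P_0\bigl[(\sB\Theta\sB-\sB')/h\bigr]\qquad\text{outside }\Gamma_0 .
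\end{equation}
On $\Gamma_\rho$ with $\rho\le1$, each right side equals $\Phi+\mathcal P_2\Phi$.

\paragraph{Uniqueness.}
Let $e_t$ be the difference of two solutions $(g,\sB)$ of \eqref{eq:contour} that agree at $t_1$. Put $\|e\|_\rho=\max_{\Gamma_\rho}|ze(z)|$. The function $ze(z)$ is analytic off $[a,K]$, including at infinity, so $\|e\|_\rho$ bounds it everywhere outside $\Gamma_\rho$. For $0\le\rho'<\rho\le1$, Cauchy's estimate bounds $|e|+|e'|$ on $\Gamma_\rho\cup\Gamma_2$ by $C\|e\|_{\rho'}/(\rho-\rho')$. Hence
\[
\|e_t\|_\rho\le\frac{C}{\rho-\rho'}\int_{t_1}^t\|e_s\|_{\rho'}\,ds .
\]
Iterating $m$ times with steps $1/m$ gives
\[
\|e_t\|_1\le\frac{(Cm(t-t_1))^m}{m!}\,\sup_s\|e_s\|_0 .
\]
The right side tends to zero when $t-t_1\le1/(3C)$. Repeating the argument covers the whole interval. Conjugating $\sB$ by a diagonal sign matrix preserves \eqref{eq:contour}. By uniqueness, diagonal initial data give a diagonal solution.

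\paragraph{Convergence.}
Consider one block, with $S=S_{j-1}$, and let $\Pi_0$ project onto $\ker S$. We have $\lambda_r(S+UU^\top)\ge\lambda_r(S)\ge a-o(1)$. By the min-max principle and \eqref{eq:hw},
\[
\lambda_{r+1}(S+UU^\top)\le\|U^\top\Pi_0U\|\le\gb+o(1).
\]
So $\Gamma_0$ encloses exactly the retained eigenvalues. By \eqref{eq:wood}, for $z\ne0$ outside $\Gamma_0$,
\begin{equation}\label{eq:step}
(z-S_j)^{-1}-(z-S_{j-1})^{-1}=\mathcal P_0\bigl[RU(I-U^\top RU)^{-1}U^\top R\bigr](z).
\end{equation}
By \eqref{eq:hw}, uniformly on $\Gamma_0$ and in operator norm,
\[
(I-U^\top RU)^{-1}=h_S^{-1}I+o(1),\qquad U^\top R^2U=h_S'I+o(1).
\]
All these statements hold w.h.p.\ for every block, and we stop the process if one fails.

The normalized trace of the bracket in \eqref{eq:step} is thus $\frac{B_j}{d}(h_S'/h_S+o(1))$. Its compression to $V$ is
\[
h_S^{-1}V^\top RUU^\top RV+o(1)\,\|U^\top RV\|_F^2 .
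\]
Put $\hat\sB=V^\top RV$. The first term has conditional mean
\[
\frac{B_j}{d}\,\frac{V^\top R\Sigma RV}{h_S}=\frac{B_j}{d}\,\frac{\hat\sB\Theta\hat\sB-\hat\sB'}{h_S}
\]
and conditional variance $O(B_j/d^2)$. Also $\|U^\top RV\|_F^2$ has conditional mean $O(B_j/d)$. Apply Doob's inequality at each point of $\Gamma_0$ and integrate over the contour. This shows that the empirical transforms satisfy the integrated form of \eqref{eq:contour} up to $o_P(1)$, uniformly in time.

The empirical measures lie in a compact set, and their transforms are Lipschitz in time up to $o_P(1)$. Their paths are therefore tight. Every subsequential limit is continuous, lives on $\{0\}\cup[a,K]$, has $\mu_t(\{0\})=\gb$, and solves \eqref{eq:contour}. Uniqueness gives convergence in probability. \qed

\section{Proof of Lemma~\ref{lem:edge}}

\paragraph{Step 1: the edge of $\mu_t$.}
By interlacing, $\mu_{t_1}$ lives on $[0,x_0]$, so $x_0\ge a>\gb$. For $x>x_0$, both $z$ and $\eta$ in \eqref{eq:char} increase with time. They exist for all time and are analytic in $x$. The derivatives $J=\partial_xz$ and $A=\partial_x\eta$ satisfy
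\begin{equation}\label{eq:var}
\dot J=-A/\eta^2,\qquad \dot A=p_t'(z)J,\qquad J_{t_1}=1,\quad A_{t_1}=h_{t_1}'(x),
\end{equation}
where $p_t'(z)<0$. Equations \eqref{eq:g} and \eqref{eq:b} can be written as
\[
\partial_th+h'/h=p,\qquad \partial_tF+F'/h=-\theta/h+\kappa pF^2 .
\]
So $h_s(z_s)=\eta_s$ and $F_s(z_s)=f_s$ along any trajectory that stays in the upper half-plane.

Suppose $J_s(x)>0$ for all $s\le t$. Then trajectories starting just above the real axis near $x$ stay in the upper half-plane. So $h_s$ extends analytically, with real values, across an interval around $z_s(x)$. This interval has no $\mu_s$-mass, and $A=h_s'J>0$.

At the first zero of $J$ we have $A>0$, since \eqref{eq:var} is linear and $(J,A)$ cannot vanish. From then on $A$ increases and $J$ stays negative. Consequently $J_t(x)\ge0$ implies $J_s(x)>0$ for all $s<t$. While $J>0$, the quantity $A$ decreases, and so
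\begin{equation}\label{eq:Jlow}
J_t(x)\ge1-(t-t_1)\,h_{t_1}'(x)/h_{t_1}(x)^2 .
\end{equation}
Thus $J_t(x)>0$ for large $x$, and the largest zero $x_*$ exists.

Call $x>x_0$ \emph{alive} at time $s$ if $J_s>0$ on $[x,\infty)$. Then $\mu_s$ has no mass on $[z_s(x),\infty)$. At time $t$ the alive points are exactly those above $x_*$. As $x\downarrow x_*$ we have $h_t'(z_t(x))=A/J\to\infty$. Therefore $z_t(x_*)=E_t$.

\paragraph{Step 2: no outliers in the compression.}
We claim that, at any time $t$ at which $x$ is alive,
\begin{equation}\label{eq:noout}
\|S^\perp(t)\|\le z_t(x)+o_P(1).
\end{equation}
Comparing with a smaller alive point, choose $\rho>0$ such that $x\ge x_0+2\rho$ and $z_s(x)\ge E_s+2\rho$ on $[t_1,t]$. Fix $\varepsilon>0$ and define the barrier $\zeta_s=z_s(x)+\varepsilon(s-t_1)$.

Let $W_n$ be the compression to $V^\perp$ after $n$ samples, including the samples of an unfinished block. Then $W_{n+1}\preceq W_n+\bu\bu^\top$, where $\bu\sim N(0,I/d)$ is independent of the past. By Lemma~\ref{lem:flow} and interlacing, there is $\alpha_d\to0$ such that w.h.p.\ $\mu[W_n]$ stays within Wasserstein distance $\alpha_d$ of $\mu_{n/d}$. Put
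\[
\Psi_n=\tfrac1d\tr(\zeta_{n/d}-W_n)^{-2},\qquad L=\rho^{-2}+1 .
\]
Initially $\Psi_n\le L$ w.h.p. Stop the process when the distance exceeds $\alpha_d$, when $\Psi_n>L+1$, or when an eigenvalue reaches the barrier.

Before stopping, put $s=n/d$, $G=(\zeta_{(n+1)/d}-W_n)^{-1}$ and $m_l=\frac1d\tr G^l$. Then $\|G\|_F\le C\sqrt d$ and $m_3\le C\sqrt d$. Only $o(d)$ eigenvalues exceed $\zeta_s-\rho$, which has two consequences.
\begin{itemize}
\item By Cauchy--Schwarz they contribute $o(1)$ to $m_1$. Hence $1-m_1=h_s(\zeta_s)+o(1)\ge\eta_s-o(1)$.
\item If $\Psi_n>L$, they contribute at least $1-o(1)$ to $m_2$. By H\"older's inequality, $m_3\to\infty$ uniformly over such states.
\end{itemize}
By Hanson--Wright, $\bu^\top G\bu=m_1+o(1)$ except with probability $d^{-10}$. We discard this exceptional event. Then $0<(1-\bu^\top G\bu)^{-1}\le\eta_s^{-1}+\varepsilon/4$, so no eigenvalue reaches the barrier at this step. Convexity in $\zeta$ and \eqref{eq:wood} give $\Psi_{n+1}\le\Psi_n+\Delta$, where
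\[
d\,\Delta=2\bigl(\eta_s^{-1}+\tfrac\varepsilon4\bigr)\bu^\top G^3\bu-2\bigl(\eta_s^{-1}+\tfrac{3\varepsilon}4\bigr)m_3+C(\bu^\top G^2\bu)^2 .
\]

Put $\sigma=(1+m_3)/d\le Cd^{-1/2}$ and $y=(\Psi_n-L)_+$. Conditionally on the past, $\E|\Delta|^l\le C\sigma^l$ for $l=2,3$. If $y>0$, then also $\E\Delta\le(C-\varepsilon m_3)/d\le-\varepsilon\sigma/2$. Taylor's formula now gives
\[
\E(\Psi_n+\Delta-L)_+^3-y^3\le-\tfrac32\varepsilon y^2\sigma+Cy\sigma^2+C\sigma^3\le C_\varepsilon d^{-3/2}.
\]
There are $O(d)$ steps. By Markov's inequality, the probability of stopping with $\Psi_n>L+1$ is $O(d^{-1/2})$. Letting $\varepsilon\to0$ proves \eqref{eq:noout}.

\paragraph{Step 3: at most one outlier for each spike.}
Let $V_\perp$ be an orthonormal basis of $V^\perp$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
\hat\sB(z)^{-1}=z-V^\top SV-V^\top SV_\perp(z-S^\perp)^{-1}V_\perp^\top SV,
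\end{equation}
and $\det(z-S)=\det(z-S^\perp)\det\hat\sB(z)^{-1}$. Passing to the limit with \eqref{eq:noout}, each diagonal entry has the form
\[
F_s(z)=z-m-\int\frac{\varrho(dy)}{z-y}.
\]
Here $m\ge0$, and $\varrho$ is a positive measure of bounded mass that lives on $[0,z_s(x)]$ for every $x$ alive at time $s$. At such points $z_s(x)$, the function $F_s$ is therefore analytic, with $F_s'\ge1$ and $F_s(z)\le z$. By continuity from the upper half-plane, $F_s(z_s(x))=f_s(x)$.

At time $t$ these properties hold on all of $(E_t,\infty)$. So $\nu_t$ restricted to this half-line is zero if $F_t(E_t+)\ge0$. Otherwise it is one atom at $\xi_\theta(t)$, of mass $q_\theta(t)$. The left side of \eqref{eq:schur} converges locally uniformly off $[0,E_t]$. Hurwitz's theorem then gives the limits of all eigenvalues above $E_t$. The remaining ones among the top $k+1$ converge to $E_t$, because $E_t\in\operatorname{supp}\mu_t$.

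\paragraph{Step 4: no atom at the edge.}
The point $x_*$ is alive at every time $s<t$. Along its trajectory, $f_s\le z_s$ and $\dot f_s\ge-\theta/\eta_s$. So $f$ stays finite up to time $t$, and $f_t$ is analytic near $x_*$.

Suppose $\nu_t(\{E_t\})>0$. Then $f_t(x)=O(z_t(x)-E_t)=O((x-x_*)^2)$ as $x\downarrow x_*$. So $f$ and $D=\partial_xf$ both vanish at $(t,x_*)$. Differentiating \eqref{eq:char} in $x$ gives $\dot D=\theta A/\eta^2>0$ there. Hence $D_s(x_*)<0$ for $s$ slightly below $t$. This contradicts $D_s=F_s'J_s>0$.

Finally, for every $\varepsilon>0$ we have w.h.p.
\[
\mathbf 1(S(t)>E_t+\varepsilon)\preceq\Pi\preceq\mathbf 1(S(t)>E_t-\varepsilon).
\]
Compress to $V$, apply Lemma~\ref{lem:flow}, and let $\varepsilon\to0$. This gives $V^\top\Pi V\to\diag(q_{\theta_i}(t))$. The last claims of the lemma follow from $F_t(E_t+)=f_t(x_*)$ and $F_t'=D/J$. \qed

\section{Proof of Theorems~\ref{thm:spike} and~\ref{thm:k}}

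We check that $S^\circ=S_1$ satisfies the hypotheses of Lemmas~\ref{lem:flow} and~\ref{lem:edge}, with $t_1=t_0$.

\paragraph{Separation.}
We must show $a_0>\gb$. Since $\MP_t$ increases stochastically in $t$, it suffices to prove
\[
N(t):=\MP_t\bigl((1-t/2,\infty)\bigr)>t/2\qquad(0<t<2).
\]
For $t\ge16/9$, the lower edge $(\sqrt t-1)^2$ is at least $1-t/2$, so $N=1$. Let $t<16/9$ and $s=1-t/2$. For $\MP_t$, the boundary value $h=1-g(s+i0)$ solves $sh^2-(s+t-1)h+t=0$. Thus
\[
h=4\sin\psi\;e^{i(\pi/2-\psi)},\qquad 16\sin^2\psi=t/s,
\]
and $\psi$ increases from $0$ to $\pi/2$ with $t$. The density of $\MP_t$ at $s$ is $\Im h/\pi$. Integrating $\partial_tg=(\log h)'$ in $z$ shows that $\partial_t\MP_t((s,\infty))=\arg h/\pi$ at fixed $s$. Hence
\[
N'(t)-\tfrac12=(\sin2\psi-\psi)/\pi .
\]
This is first positive and then negative. Since $N(t)-t/2$ vanishes at $0$ and is positive at $16/9$, it is positive in between.

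\paragraph{Initial measures.}
Apply \eqref{eq:schur} to $X_1^\top X_1/d$. With the independent Gaussian matrices $Y=X_1V_\perp$ and $Z=X_1V$, it becomes
\[
\hat\sB(z)^{-1}=z-\tfrac zdZ^\top(z-YY^\top/d)^{-1}Z .
\]
Conditionally on $Y$, the quadratic form concentrates. Also $\frac zd\tr(z-YY^\top/d)^{-1}\to t_0-1+zg=t_0/(1-g)$, where $g$ is the transform of $\MP_{t_0}$. The limit is therefore diagonal, with entries \eqref{eq:batchb}. The point $a_0$ is interior to the support of $\MP_{t_0}$. So $\lambda_r(S_1)\to a_0$, and \eqref{eq:batchb} shows that $\MP_{t_0}^\theta$ has no atom there. The truncated measures thus converge to the stated initial data.

\paragraph{The edge.}
Take $x_0=(1+\sqrt{t_0})^2$, so that $\|S_1^\perp\|\le x_0+o_P(1)$. Truncation lowers $g$ to the right of the support, so $g_{t_0}(x_0+)\le1/(1+\sqrt{t_0})<1$. The square-root edge of $\MP_{t_0}$ gives $h_{t_0}'(x)\to\infty$ as $x\downarrow x_0$.

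Suppose $J_t(x)>0$ for such an $x$. Then on $[t_0,t]$ we have $0<J\le1$, $\eta\le1$ and $A\ge h_{t_0}'(x)-C$. By \eqref{eq:var}, $J_t(x)\le1-(t-t_0)(h_{t_0}'(x)-C)$, which is negative for $x$ near $x_0$. This is a contradiction. So $J_t$ has a zero for every $t>t_0$, and both lemmas apply. \qed

\section{Estimates at Large Times}\label{app:large}

From now on $k=1$. Constants may depend on $\gamma$, $t_0$ and an upper bound for $\theta$.

\begin{lemma}\label{lem:window}
There are $C_0,T_0$ such that, for each $t\ge T_0$, w.h.p.
\begin{equation}\label{eq:window}
\lambda_r(S(t))\ge t-C_0\sqrt t,\qquad \|S^\perp(t)\|\le t+C_0\sqrt t,\qquad \|S(t)\|\le(1+\theta)t+C_0\sqrt t .
\end{equation}
If the algorithm is restarted at $t_1\ge T_0$ from a fixed rank-$r$ matrix satisfying \eqref{eq:window}, then \eqref{eq:window} holds w.h.p.\ at each later time with $2C_0$ in place of $C_0$.
\end{lemma}

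\begin{proof}
The upper bounds hold without truncation. For the lower bound, once the rank is $r$, choose orthonormal bases $O_j$ of the ranges of $S_j$ inductively so that
\[
O_j^\top S_jO_j\succeq O_{j-1}^\top(S_{j-1}+U_jU_j^\top)O_{j-1}.
\]
This is possible because, by interlacing, the ordered eigenvalues on the left dominate those on the right, and we are free to rotate $O_j$.

Summing shows that $O_j^\top S_jO_j$ exceeds its initial value by at least $\sum_i\bw_i\bw_i^\top$, with one term for each new sample. Given the past, $\bw_i\in\R^r$ is centered Gaussian with covariance between $I/d$ and $(1+\theta)I/d$. Apply Bernstein's martingale inequality on a $1/4$-net of size $9^r$. For $t\ge1$, it shows that w.h.p.\ the sum differs in norm from the sum of its conditional means by at most $C\sqrt t$. Both lower bounds follow.
\end{proof}

Enlarge $T_0$ so that $t-2C_0\sqrt t\ge1+t/2$ for $t\ge T_0$.

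\paragraph{Reduction to separated solutions.}
Condition on $S(t_1)$ for some $t_1\ge T_0$. Every deterministic sequence of states satisfying \eqref{eq:window} has a subsequence that is a regular start. It is therefore enough to prove estimates for the resulting separated solutions, uniformly over their initial data. By Lemma~\ref{lem:window}, the nonzero parts of $\mu_t$ and $\nu_t$ live on
\[
[\,t-2C_0\sqrt t,\ (1+\theta)t+2C_0\sqrt t\,].
\]
Let $q$ be the $\nu_t$-mass above $t+2C_0\sqrt t$. Since $\lambda_2\le\|S^\perp\|$, this mass is a single atom, and $\hat q(t)\to q$ whenever $q>0$.

\paragraph{Moment equations.}
Put $\omega=\nu_t(\{0\})$, $P=1-\omega$ and $\Omega=\omega(1+\theta\omega)$. With integrals over $s>0$, define
\[
\bar s=\frac1P\int s\,d\nu_t,\qquad \mathcal V=\int(s-\bar s)^2d\nu_t,\qquad
\beta_l=\int\frac{d\nu_t}{(s-\delta)^l},\qquad \alpha_l=\int\frac{d\mu_t}{(s-\delta)^l}.
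\]
Then $\delta=\gb/(1+\alpha_1)=\gb+O(1/t)$, $\ \alpha_2\asymp t^{-2}$ and $\beta_l\asymp Pt^{-l}$. The definition of $\kappa$ and the residue of \eqref{eq:b} at zero give
\[
\kappa=\frac{\Omega-2\theta\omega\delta\beta_1+\delta^2(\theta\beta_1^2+\beta_2)}{\gb+\delta^2\alpha_2},\qquad
\dot\omega=\kappa-\frac\Omega\gb .
\]
In particular $\kappa=O(1)$, and
\begin{align}
\dot P&\ge(c\,\omega-CP)/t^2,\label{eq:P}\\
\dot\omega&=-2\theta\omega\beta_1+\gb(\theta\beta_1^2+\beta_2)+O(\omega t^{-2}+t^{-3}).\label{eq:omega}
\end{align}

Let $n_l=\int s^ld\nu_t$. Expanding \eqref{eq:b} at infinity gives
\[
\dot n_1=1+\theta-\kappa\delta,\qquad \dot n_2=(1+\theta)(2n_1+1)-\kappa\delta^2 .
\]
Since $n_1=P\bar s$ and $\mathcal V=n_2-P\bar s^2$, we obtain the exact identities
\[
P\dot{\bar s}=\dot n_1+\bar s\dot\omega,\qquad
\dot{\mathcal V}=(1+\theta)(1-2\omega\bar s)+\frac\Omega\gb(2\bar s\delta-\delta^2)-(\bar s-\delta)^2\dot\omega .
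\]
Taylor expansion around $\bar s$ gives $(\bar s-\delta)^l\beta_l=P+O(\mathcal V/t^2)$. Substitute this and \eqref{eq:omega}. In $\dot{\mathcal V}$, the terms of order $\bar s$ add up to $2\omega\bar s\,[-(1+\theta)+(1+\theta\omega)+\theta P]=0$. What remains is
\begin{align}
P\dot{\bar s}&=P(1+\theta P)+O(\mathcal V/t^2+1/t),\label{eq:mean}\\
\dot{\mathcal V}&=\gamma(1+\theta)+O(\omega+\theta\omega\mathcal V/t+\mathcal V/t^2+1/t).\label{eq:V}
\end{align}

\paragraph{The mass of the outlier.}
Suppose $P\ge c$ and $\mathcal V\le Ct_1$ at time $t_1$. By \eqref{eq:P}, $P$ stays bounded below. Integrating \eqref{eq:omega} then gives $\int_{t_1}^\infty\theta\omega\,dt/t\le C$. Gronwall's inequality in \eqref{eq:V} gives $\mathcal V\le Ct$, and \eqref{eq:mean} gives
\begin{equation}\label{eq:sbar}
\dot{\bar s}=1+\theta P+O(1/t).
\end{equation}

If $t\ge2t_1$ and $\theta^2t$ is large, it follows that $\bar s-t\ge c\theta t>2C_0\sqrt t$. Hence $q>0$. The other nonzero mass $P-q$ lies within $2C_0\sqrt t$ of $t$. Computing the variance of this two-part measure gives
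\begin{equation}\label{eq:q}
\frac{P(P-q)}{q}=\frac{\mathcal V}{(\bar s-t)^2}\Bigl(1+O\bigl(\tfrac1{\theta\sqrt t}\bigr)\Bigr)=O\Bigl(\frac1{\theta^2t}\Bigr).
\end{equation}

\section{Proof of Theorem~\ref{thm:weak}}

Arguing by contradiction, it is enough to treat sequences with $\theta\to0$ and $\theta^2t\to\tau\in[0,\infty]$. The limit $d\to\infty$ is always taken first.

\paragraph{Early times.}
Let $\Pi$ project onto the top eigenvector of $S(t)$, or onto its range. Without a spike, $\Pi$ is uniformly distributed, so
\[
\Pr\bigl(|\bv^\top\Pi\bv-\tr\Pi/d|>u\bigr)\le2e^{-cu^2d}.
\]
The likelihood ratio of $n$ spiked samples to $n$ unspiked samples has second moment $(1-\theta^2)^{-n/2}$. By Cauchy--Schwarz, for $\theta\le1/2$ the spiked model satisfies, w.h.p.,
\begin{equation}\label{eq:early}
|\bv^\top\Pi\bv-\tr\Pi/d|\le C\theta\sqrt t .
\end{equation}
This settles the case $\tau=0$.

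For $\tau>0$, use the reduction of Appendix~\ref{app:large} with $t_1=\theta^{-3/2}$. By \eqref{eq:early} we may assume $P_{t_1}=\gamma+o(1)$. By \eqref{eq:window}, the nonzero spectrum at time $t_1$ lies within $O(\sqrt{t_1})=o(1/\theta)$ of $t_1$. In particular $\mathcal V_{t_1}\le Ct_1$.

\paragraph{The case $0<\tau<\infty$.}
Take $x_0=(1+\theta)t_1+C_0\sqrt{t_1}+2$, so that $h_{t_1}(x_0)\ge1/2$. Write $x=t_1+\chi/\theta$, with $\chi$ in a small complex neighborhood of a compact subinterval of $(0,\infty)$. Both $g_{t_1}(x)$ and $b_{t_1}(x)$ equal $\gamma\theta/\chi+o(\theta)$.

As long as $|\eta-1|\le1/2$ in \eqref{eq:char}, we have $\Re z_s\ge2s/3$. Hence $\int|p_s(z_s)|\,ds=O(1/t_1)=o(\theta)$, and $\eta_s=1-\gamma\theta/\chi+o(\theta)$ throughout. Since $\kappa=O(1)$, the quadratic term changes $\theta f$ by only $o(1)$. Thus, uniformly in $\chi$,
\[
\theta(z_t-t)\to\chi+\gamma\tau/\chi,\qquad \theta f_t\to\chi/\gamma-\tau .
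\]
By Cauchy's estimate, $\partial_xz_t\to1-\gamma\tau/\chi^2$ and $\partial_xf_t\to1/\gamma$. By \eqref{eq:Jlow}, $\partial_xz_t>0$ for all $\chi$ above a fixed constant. So Lemma~\ref{lem:edge} applies, and the value of $\chi$ at $x_*$ tends to $\sqrt{\gamma\tau}$. There are three cases.
\begin{itemize}
\item If $\gamma\tau<1$, then $\theta f_t(x_*)\to\sqrt{\tau/\gamma}-\tau>0$. The limiting overlap is exactly zero for small $\theta$, which proves the last claim of the theorem.
\item If $\gamma\tau>1$, then $f_t$ has a zero above $x_*$ with $\chi\to\gamma\tau$. The overlap tends to $\gamma-1/\tau$.
\item If $\gamma\tau=1$, any zero above $x_*$ has $\chi\to1$, because $f_t$ is increasing there. The overlap tends to zero.
\end{itemize}
Since $t^{2\theta}\to1$, this proves \eqref{eq:weak}.

\paragraph{The case $\tau=\infty$.}
By \eqref{eq:q}, the limiting overlap is $P+o(1)$. The support bounds give $t\beta_1=P(1+o(1))$, uniformly in $t\ge t_1$. In the variable $u=\theta\log t$, equation \eqref{eq:omega} becomes
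\[
\frac{dP}{du}=(2+o(1))\,P(1-P),
\]
up to a term whose absolute value has total integral $O(1/t_1)$. The initial point tends to $(u,P)=(0,\gamma)$. By Gronwall's inequality, $P-\gamma e^{2u}/(\gb+\gamma e^{2u})\to0$ uniformly for bounded $u$. The convergence is uniform for all $u$, because $P\le1$ and $P$ is nondecreasing up to $O(1/t_1)$. This proves \eqref{eq:weak}. \qed

\section{Proof of Theorem~\ref{thm:long}}

Constants may now depend on $\theta$. Use the reduction of Appendix~\ref{app:large} at time $T_0$. By \eqref{eq:P}, $P$ is bounded below at time $t_1=T_0+1$, uniformly over the initial data. So \eqref{eq:sbar} and \eqref{eq:q} apply, and all estimates below are uniform.

Equation \eqref{eq:omega} gives $\dot\omega\le-c\,\omega/t+C/t^2$. Hence $\omega=O(t^{-c})$ for some $c\in(0,1)$. By \eqref{eq:sbar} and \eqref{eq:V},
\[
\bar s=(1+\theta)\,t\,\bigl(1+O(t^{-c})\bigr),\qquad \mathcal V\sim\gamma(1+\theta)\,t .
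\]
So \eqref{eq:q} gives
\begin{equation}\label{eq:inside}
P-q\sim\frac{\gamma(1+\theta)}{\theta^2t}.
\end{equation}
We also have $\beta_l=((1+\theta)t)^{-l}(1+O(t^{-c}))$. With $\alpha=2\theta/(1+\theta)$, equation \eqref{eq:omega} becomes
\[
\dot\omega=-\frac{\alpha+O(t^{-c})}{t}\,\omega+\frac{\gb+o(1)}{(1+\theta)\,t^2}.
\]
Its integrating factor is asymptotic to a constant multiple of $t^\alpha$, and its source term is eventually positive. Therefore
\[
\omega\sim\frac{\gb}{(\theta-1)\,t}\quad(\theta>1),\qquad
\omega\sim\frac{\gb\log t}{2t}\quad(\theta=1),\qquad
\omega\asymp t^{-\alpha}\quad(\theta<1).
\]
The limiting error is $1-q=\omega+(P-q)$. For $\theta\le1$, the term \eqref{eq:inside} is negligible. For $\theta>1$, the two constants add up to
\[
\frac{\gb}{\theta-1}+\frac{\gamma(1+\theta)}{\theta^2}=\frac{1+\theta}{\theta^2}\Bigl(1+\frac{\gb}{\theta^2-1}\Bigr),
\]
as claimed. \qed

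\end{document}
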